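# *One level at a time:* A SHORT PROOF FOR PARTIAL WASSERSTEIN DISTANCES ON THE LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial Wasserstein distances compare two distributions while leaving part of their mass aside. Chapel & Tavenard (2025) proved that, for $N$ equally weighted samples on the line, the partial 1-Wasserstein problem can be solved exactly for *all* transported masses in $\mathcal O(N\log N)$ time. We give a short proof of this theorem. Once the samples are listed by *level*, only consecutive entries of the list need to be matched, whatever the mass. It then suffices to repeatedly delete the two entries with the smallest gap $g$, replacing three consecutive gaps $a,g,b$ by $a+b-g$. The argument needs no augmenting paths, no prior result on nested active sets and no data structure for the transport cost of intervals. It also allows coinciding samples.

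## 1 INTRODUCTION

Optimal Transport (OT) measures how much work it takes to move one distribution onto another. Since all the mass has to move, a few outliers can dominate the result. Partial OT (Caffarelli & McCann, 2010) moves only a prescribed mass $s$. A good value of $s$ is rarely known in advance, so one would like the solutions for every $s$ at once.

On the line, the PAWL solver of Chapel & Tavenard (2025) delivers them for the price of a sort. Its analysis has three parts. The sets of transported samples can be chosen to grow with $s$. The two samples that enter at each step are neighbors among those still unused. The cost of adding them can be found in constant time from tables that describe the transport cost of balanced intervals. The later treatment by Angrick et al. (2026) has the same three parts.

In this paper, we prove the theorem by a shorter route. We show that fewer than $N$ pairs, fixed in advance and forming disjoint paths, contain an optimal matching of every size. On paths, a single exchange then yields the recursion for the optimal costs, the nesting of the solutions and the constant-time update together.

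Section 2 recalls the problem and credits the ideas we use. Section 3 presents the argument, and Appendix A.1 contains its complete proofs. Appendix A.2, which the main proof does not use, recovers the quadratic bound that Chapel and Tavenard give for other costs.

## 2 BACKGROUND ON OPTIMAL TRANSPORT

We are given *sources* $x_1,\dots,x_n$ and *targets* $y_1,\dots,y_m$ in $\mathbb R$, each of mass $w>0$. Samples are labeled, so several may share a position. Write $N=n+m$ and $K=\min(n,m)$. Unless stated otherwise, the ground cost is the Manhattan distance $d(x,y)=|x-y|$. Arithmetic operations and comparisons take unit time.

A *$k$-matching* is a set of $k$ disjoint source–target pairs. Its *cost* is the sum of $d$ over its pairs, and its *active set* consists of the $2k$ samples it uses. Let $c_k$ be the least cost of a $k$-matching. A $k$-matching of that cost is *optimal*.

A set is *balanced* if it has equally many sources and targets. If $d(x,y)=h(x-y)$ with $h$ convex, a cheapest way to match a balanced set is *in order*, pairing its $i$-th source with its $i$-th target. Indeed, for $x\le x'$ and $y\le y'$, convexity gives
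$$h(x-y)+h(x'-y')\le h(x-y')+h(x'-y),$$
so undoing an inversion never raises the cost.

### 2.1 PARTIAL OPTIMAL TRANSPORT

For $0\le s\le Kw$, the partial Wasserstein problem is
$$\mathrm{PW}(s)=\min_{\pi\ge0}\Big\{\sum_{i,j}d(x_i,y_j)\pi_{ij}\ :\ \sum_j\pi_{ij}\le w,\ \ \sum_i\pi_{ij}\le w,\ \ \sum_{i,j}\pi_{ij}=s\Big\}.$$
To relate plans to matchings, we use the theorem of Birkhoff (1946): *a nonnegative square matrix whose rows and columns all sum to $1$ is a convex combination of permutation matrices.* Apart from sorting and balanced search trees, this is the only result we take without proof.

### 2.2 COMPUTATIONAL PARTIAL OPTIMAL TRANSPORT

For general costs, Phatak et al. (2023) obtain all partial solutions in cubic time. On the line, Bai et al. (2023) solve one penalized problem in quadratic time. Chapel & Tavenard (2025) reach $\mathcal O(N\log N)$ for all masses under the Manhattan cost. They take the nesting of active sets from Caffarelli & McCann (2010), and compute interval costs through minimal chains, maximal chains and cumulative sums. Angrick et al. (2026) derive the nesting and neighbor properties from augmenting paths. With a range tree and the FFT, they handle $|x-y|^p$ for integers $p\ge1$ in $\mathcal O(pN\log^2N)$ time.

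Both of our ingredients have earlier sources.

- **Levels.** Splitting the samples into alternating levels is classical for matchings that use *every* sample of the smaller side (Karp & Li, 1975; Aggarwal et al., 1995; see also Delon et al., 2012). Matching with a stack is also standard, as is writing a cost as the integral of a crossing count (for the latter, see Caracciolo et al., 2021).
- **The update $a+b-g$.** This is the well-known solution of the olympiad task *Backup* (APIO, 2007), which asks for $k$ disjoint pairs of least total length among points of a *single* kind.

Our contribution is to observe that the level decomposition holds for every cardinality and therefore reduces the whole partial problem to *Backup*. Two earlier remarks come close. Angrick et al. note that linearly many pairs suffice when all sources lie on one side of all targets. The pairs we retain are also the endpoints of Chapel and Tavenard's minimal chains, which those authors use to tabulate the costs of in-order matchings. We use these pairs as the matching itself, which makes the tables unnecessary.

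## 3 PARTIAL WASSERSTEIN DISTANCES ON THE LINE, LEVEL BY LEVEL

The following statement gathers the guarantees of PAWL (Theorem 1 and Propositions 1 and 7 of Chapel & Tavenard, 2025), without their assumption of disjoint supports.

**Theorem 1.** *For the Manhattan cost, one can compute in $\mathcal O(N\log N)$ time and $\mathcal O(N)$ space numbers $g_1\le\dots\le g_K$ and samples $u_1,v_1,\dots,u_K,v_K$ with the following properties.*

1. *For $0\le k\le K$, the set $\mathcal A_k=\{u_1,v_1,\dots,u_k,v_k\}$ is the active set of an optimal $k$-matching, and $c_k=g_1+\dots+g_k$.*
2. *Let $\pi^k$ put mass $w$ on each pair of the in-order matching of $\mathcal A_k$. If $s=(k+t)w$ with $0\le k<K$ and $0\le t\le1$, then $(1-t)\pi^k+t\pi^{k+1}$ is an optimal plan, and $\mathrm{PW}(s)=w(c_k+t\,g_{k+1})$.*

*For a convex cost $h(x-y)$ that can be evaluated in time $C$, the same output can be computed in $\mathcal O(CN^2)$ time.*

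As in PAWL, an individual plan $\pi^k$ is recovered by sorting $\mathcal A_k$.

### 3.1 KEEPING FEWER THAN $N$ PAIRS

Sort all the samples as $z_1\le\dots\le z_N$, breaking ties arbitrarily. Let $r_i$ be the number of sources minus the number of targets among $z_1,\dots,z_i$, with $r_0=0$. Thus $r$ is a walk that steps up at each source and down at each target.

**Definition 1** (Level). *The level of $z_i$ is $(r_{i-1}+r_i)/2$, the half-integer that the walk crosses at step $i$.*

Successive crossings of a half-integer go in opposite directions. Hence sources and targets alternate within each level.

**Definition 2** (Lists and selections). *A list $L$ is a sequence of entries in which each pair of consecutive entries, called a link, has a gap in $[0,\infty]$. The first and last gaps are $\infty$. A $k$-selection is a set of $k$ disjoint links, and its cost is the sum of their gaps. We write $f_k(L)$ for the least cost of a $k$-selection, or $\infty$ if there is none.*

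To form the *level list* $L_0$, order the samples by level, and by index within each level. Add a dummy entry at each end. A link between two samples of the same level has their distance as its gap, and every other link has gap $\infty$.

By alternation, a selection of finite cost in $L_0$ is a matching with the same cost. Nothing is lost by considering only these matchings.

**Proposition 1.** *For $0\le k\le K$, we have $c_k=f_k(L_0)$.*

The idea is to rematch an optimal active set as one matches parentheses. The result is still optimal, and each of its pairs is a link of $L_0$.

### 3.2 DELETING THE SMALLEST GAP ($\mathcal O(N^2)$)

Let $uv$ be a link of smallest gap $g$ in a list $L$, and suppose that $g<\infty$. Let $p$ precede $u$ and let $q$ follow $v$. We obtain a list $L'$ by deleting $u$ and $v$ and merging three gaps into one:
$$\cdots\ p\ \overset{a}{\text{———}}\ u\ \overset{g}{\text{———}}\ v\ \overset{b}{\text{———}}\ q\ \cdots\qquad\longmapsto\qquad\cdots\ p\ \overset{a+b-g}{\text{—————}}\ q\ \cdots\tag{1}$$
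The new gap is infinite if $a$ or $b$ is.

**Proposition 2.** *Let $k\ge1$ and $f_k(L)<\infty$. Then $f_k(L)=g+f_{k-1}(L')$. Moreover, if $B$ is the set covered by a cheapest $(k-1)$-selection of $L'$, then $B\cup\{u,v\}$ is the set covered by a cheapest $k$-selection of $L$.*

The link $uv$ does not depend on $k$. A single sequence of deletions therefore solves the problem for all $k$, in quadratic time if each smallest gap is found by a scan.

### 3.3 FINDING THE SMALLEST GAP QUICKLY ($\mathcal O(N\log N)$)

Rule (1) removes three gaps and creates one. Keeping the gaps in a search tree brings the time per deletion down to $\mathcal O(\log N)$.

---

**Algorithm 1:** All partial 1-Wasserstein distances on the line

1. Sort the samples, compute their levels and build $L_0$.
2. For $k=1,\dots,K$:
   - find a link $u_kv_k$ of smallest gap $g_k$ in $L_{k-1}$, and output $(u_k,v_k,g_k)$;
   - apply rule (1) to this link, in place, to obtain $L_k$.

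---

**Example.** Take sources $1,4,9$ and targets $7,13,20$. Level $\frac12$ contains $1,20$, with gap $19$. Level $\frac32$ contains $4,7,9,13$, with gaps $3,2,4$. The algorithm deletes $\{7,9\}$ at gap $2$, then $\{4,13\}$ at gap $3+4-2=5$, then $\{1,20\}$ at gap $19$. Thus $(c_1,c_2,c_3)=(2,7,26)$. The deletions tell us which samples become active, not how they are paired: the optimal 2-matching pairs $4$ with $7$ and $9$ with $13$.

### 3.4 FROM MATCHINGS TO ALL MASSES

Since $a+b-g\ge g$, the deleted gaps never decrease. This is enough to handle masses that are not multiples of $w$.

**Proposition 3.** *For any convex cost $h(x-y)$, if $g_1\le\dots\le g_K$ and item 1 of Theorem 1 holds, then item 2 holds.*

## 4 CONCLUSION AND PERSPECTIVES

With equal weights, partial 1-Wasserstein transport on the line amounts to choosing disjoint links in one list. The optimal costs, their convexity and the nested active sets all follow from the deletion rule (1).

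The reduction relies on the Manhattan cost. For $|x-y|^p$ with $p>1$, the optimal matchings can involve quadratically many different pairs (Angrick et al., 2026), so no fixed list contains them. Unequal weights seem a more natural extension. A sample would then occupy an interval of levels, and one would need a way to process many levels together.

# A APPENDIX

## A.1 PROOFS

**Proposition 1.** *For $0\le k\le K$, we have $c_k=f_k(L_0)$.*

*Proof.* Selections of finite cost are matchings, so it suffices to find an optimal $k$-matching made of finite links. We may assume that the positions are distinct. Otherwise, replace $z_i$ by $z_i+i\varepsilon$, which changes neither the levels nor the links, and let $\varepsilon\downarrow0$ in the two finite minima.

Let $\mathcal A$ be the active set of an optimal $k$-matching. Read $\mathcal A$ from left to right with an initially empty stack. If the current sample and the top of the stack are of opposite kinds, pop the top and pair the two. Otherwise, push the current sample.

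The stack never holds both kinds. So at any position $\xi$ that is not a sample, its height $H(\xi)$ is the absolute difference between the numbers of sources and targets of $\mathcal A$ to the left of $\xi$. In particular, the stack ends empty, and we obtain a matching $M$ of $\mathcal A$ with exactly $H(\xi)$ pairs passing over $\xi$. Every matching of $\mathcal A$ has at least $H(\xi)$ pairs passing over $\xi$, and its cost is the integral of that number of pairs. Hence $M$ is optimal.

Let $\{z_i,z_j\}\in M$ with $i<j$. Every sample between $z_i$ and $z_j$ is in $\mathcal A$, since an unused one could replace the endpoint of its own kind and lower the cost. By symmetry, suppose that $z_i$ is a source. While $z_i$ is on the stack, each source causes a push and each target a pop. For $i\le\ell<j$, the number of samples above $z_i$ after reading $z_\ell$ is therefore $r_\ell-r_i$. It follows that
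$$r_\ell\ge r_i\quad(i\le\ell<j),\qquad r_{j-1}=r_i,\qquad r_j=r_{i-1}=r_i-1.$$
Thus $z_i$ and $z_j$ have level $r_i-\frac12$, and no sample between them does. They form a finite link of $L_0$. $\square$

**Proposition 2.** *Let $k\ge1$ and $f_k(L)<\infty$. Then $f_k(L)=g+f_{k-1}(L')$. Moreover, if $B$ is the set covered by a cheapest $(k-1)$-selection of $L'$, then $B\cup\{u,v\}$ is the set covered by a cheapest $k$-selection of $L$.*

*Proof.* The hypothesis implies $g<\infty$, so $L'$ is defined. If a $k$-selection of $L$ does not cover both $u$ and $v$, then at most one of its links meets $\{u,v\}$. Replace that link by $uv$, or replace any link by $uv$ if there is none. As $g$ is the smallest gap, the cost does not increase. We may thus minimize over the $k$-selections that cover both $u$ and $v$.

Such a selection contains either $uv$, or both $pu$ and $vq$. In the first case, remove $uv$. In the second, replace $pu$ and $vq$ by $pq$. This is a bijection onto the $(k-1)$-selections of $L'$: the first case gives those without $pq$, and the second those with $pq$. In both cases the old cost is the new cost plus $g$, and the covered set loses exactly $u$ and $v$. Both claims follow. $\square$

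**Proposition 3.** *For any convex cost $h(x-y)$, if $g_1\le\dots\le g_K$ and item 1 of Theorem 1 holds, then item 2 holds.*

*Proof.* The plan $(1-t)\pi^k+t\pi^{k+1}$ is feasible and costs $w(c_k+t\,g_{k+1})$.

Conversely, let $\pi$ be feasible and put $P=\pi/w$. For suitable nonnegative diagonal matrices $D$ and $D'$, all rows and columns of $\left(\begin{smallmatrix}P&D\\D'&P^\top\end{smallmatrix}\right)$ sum to $1$. By Birkhoff's theorem, $P$ is then a convex combination of $0/1$ matrices of matchings, whose average size is $s/w=k+t$. Since the $g_i$ are nondecreasing, a matching of size $\ell$ costs at least
$$c_\ell\ge c_k+(\ell-k)g_{k+1}.$$
Averaging shows that $\pi$ costs at least $w(c_k+t\,g_{k+1})$. $\square$

*Proof of Theorem 1 for the Manhattan cost.* Fix $k\le K$. By Proposition 1 and $k$ applications of Proposition 2, the first $k$ rounds of Algorithm 1 are well defined, and
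$$c_k=f_k(L_0)=g_1+f_{k-1}(L_1)=\dots=g_1+\dots+g_k.$$
Working back from the empty selection of $L_k$, Proposition 2 also shows that $\mathcal A_k$ is the set covered by a cheapest $k$-selection of $L_0$. This selection is an optimal $k$-matching, which proves item 1. Rule (1) creates no gap smaller than the one it deletes, so $g_1\le\dots\le g_K$, and Proposition 3 gives item 2.

Building $L_0$ takes two sorts and a linear scan. Store it as a doubly linked list, and keep its links in a balanced search tree ordered by gap, breaking ties by the label of the left entry. Each round makes one minimum query, three removals and one insertion. The total is $\mathcal O(N\log N)$ time and $\mathcal O(N)$ space. $\square$

## A.2 COMPUTATIONAL COMPLEXITY FOR OTHER COSTS

We now prove the last sentence of Theorem 1. Chapel and Tavenard state this bound for other costs without qualification. Their algorithm relies on in-order matchings being optimal, so we state it for the convex costs $h(x-y)$ mentioned in their Section 2.1. We use their neighbor rule and the classical augmenting-path argument, as do Angrick et al. (2026), and claim no novelty for this part.

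**Normalization and ties.** In $\mathcal O(CN^2)$ time, find a difference $\delta=x_i-y_j$ with the smallest value of $h$. Adding $\delta$ to all targets and replacing $h$ by $h(\cdot+\delta)$ changes no cost. We may therefore assume that $h(0)\le h(x_i-y_j)$ for all $i,j$. By convexity, moving one end of a pair toward the other then never raises its cost.

Sort the samples as $z_1\le\dots\le z_N$. Give each source–target pair $\{z_i,z_j\}$ the secondary cost $|i-j|$, used only to break ties between total costs. In this section, "optimal" refers to this lexicographic comparison, so optimal matchings are still optimal for $d$. Two facts hold.

- **(a)** The in-order matching is a cheapest matching of any balanced set, because it minimizes both costs.
- **(b)** If $\{z_i,z_j\}$ belongs to an optimal matching and $i<\ell<j$, then $z_\ell$ is active. Otherwise $z_\ell$ could replace the endpoint of its own kind, which would lower the secondary cost without raising the primary one.

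**Proposition 4.** *The increments $c_{k+1}-c_k$ are nondecreasing. Moreover, let $\mathcal A$ be the active set of an optimal $k$-matching, with $k<K$. There are a source $x$ and a target $y$, consecutive among the samples outside $\mathcal A$, such that $\mathcal A\cup\{x,y\}$ is the active set of an optimal $(k+1)$-matching.*

*Proof.* Let $M$ be an optimal $k$-matching with active set $\mathcal A$, and let $M'$ be an optimal $\ell$-matching with $\ell>k$. The components of the symmetric difference $M\triangle M'$ are alternating paths and cycles. One of them is a path $Q$ with one more pair from $M'$ than from $M$. Its ends are a source $x$ and a target $y$ outside $\mathcal A$. The matchings $M\triangle Q$ and $M'\triangle Q$ have sizes $k+1$ and $\ell-1$, and together they cost the same as $M$ and $M'$.

When $k+2\le K$, taking $\ell=k+2$ gives $2c_{k+1}\le c_k+c_{k+2}$, which is the first claim.

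Taking $\ell=k+1$ shows that $M\triangle Q$ is optimal, since $M'\triangle Q$ costs at least as much as $M$. Its active set is $\mathcal A\cup\{x,y\}$. Each pair of $Q$ belongs to $M$ or to $M\triangle Q$, so by (b) none passes over a sample outside $\mathcal A\cup\{x,y\}$. As $Q$ leads from $x$ to $y$ within that set, no such sample lies between $x$ and $y$. $\square$

*Proof of Theorem 1 for convex costs.* Start from $\mathcal A_0=\emptyset$. Given $\mathcal A_k$, consider the source–target pairs $\{z_i,z_j\}$, $i<j$, that are consecutive among the samples outside $\mathcal A_k$. Add the pair that least increases the lexicographic cost of the in-order matching, and let $g_{k+1}$ be the increase in primary cost. By (a) and Proposition 4, item 1 holds and the $g_k$ are nondecreasing. Proposition 3 gives item 2.

By (b), the parts of $\mathcal A_k$ before $z_i$, between $z_i$ and $z_j$, and after $z_j$ are each balanced. The increase for this pair is therefore the in-order cost of $\{z_i,\dots,z_j\}$ minus that of $\{z_{i+1},\dots,z_{j-1}\}$. Direct summation computes it in $\mathcal O(C(j-i))$ time. The lengths $j-i$ in one round sum to less than $N$, so the $K$ rounds take $\mathcal O(CN^2)$ time. $\square$
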